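# Secure Semantic Communication over a Wiretap Channel: One Memoryless System with a Noncomputable Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic source consists of observed data and the meaning they carry, and a transmitter may need to hide only the meaning. The rate-distortion-equivocation region of this problem has a single-letter form for less noisy wiretap channels. In this paper, we show that outside this class the region can be noncomputable for one fixed finite memoryless system. The channel input is eight 9-bit words. The legitimate receiver sees the first four or the last four, and the eavesdropper sees the first or the second. We impose full semantic secrecy, no key, zero observation distortion and the smallest feasible number of channel uses. For one source with rational distortion measures, the least semantic distortion is then a real number Turing equivalent to the halting problem. Hence no finite-letter formula with computable constants describes the region of this system. The main step is an exact reduction of the coding problem to an optimisation over finite permutation actions. Noncomputability also uses the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick.

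## I. Introduction

In semantic communication, the data and their meaning are separate objects with separate fidelity requirements [4]. They may also have separate secrecy requirements. Kozlov, Mirmohseni and Tafazolli [1] formulated the resulting joint source-channel coding problem for the wiretap channel. Their model has two distortion constraints and three equivocation constraints, and their goal was to characterise its achievable region.

In this paper, we prove that this goal cannot be reached for general wiretap channels, even one system at a time. We fix a simple channel and construct one source whose optimal semantic distortion, at a specified operating point with full semantic secrecy, is noncomputable. A search over codes approaches this number from above, but no computable sequence of converse bounds approaches it from below. The system has no feedback, side information or key, and its semantic part is a function of the observation.

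The wiretap channel was introduced by Wyner [5] and solved in general by Csiszár and Körner [6]. Yamamoto [7] added lossy reconstruction and a key. For a classical source without a key, Villard, Piantanida and Shamai [8, Proposition 1] give a single-letter region for every wiretap channel. For semantic sources, the bounds of [1] were extended to general channels in [2]. The bounds in [3] coincide for less noisy channels and leave a gap in general. Noncomputability and undecidability are known for channels with memory [9] and for network coding [10]. Wydaeghe [11] constructs a Gaussian relay network with noncomputable capacity and reviews recent results for relay and interference channels. These examples have channel memory or several transmitting nodes, and ours has neither.

Our main tool is a converse showing that, for a class of linear sources, optimal codes are essentially uncoded apart from the way they pair up pieces of the source. Its error term is linear in the excess distortion, which lets us determine the optimum exactly. It uses the dictatorship theorem of Kalai and of Friedgut, Kalai and Naor [14], [15]. The hardness comes from subgroup tests [12], [13]. We also borrow three ideas: coset coding [17], simulation of an automaton by a sparse linear operator [18], and the use of geometrically decreasing shares of one structure to run infinitely many tests [11]. The last is related to hierarchical tilings [19].

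## II. Problem Statement

We use the model of [1]. The semantic and observed parts $(S^k,U^k)$ are i.i.d. on finite alphabets. A discrete memoryless channel $p_{Y,Z|X}$ delivers $Y^n$ to Bob and $Z^n$ to Eve. The transmitter and Bob share a key $K\in\mathcal K$, independent of the source and the channel noise. The distortion measures $d_s,d_u$ are finite and are averaged over a block. Logarithms are in base 2.

**Definition 1.** A $(k,n)$ code consists of a stochastic encoder and a decoding function $(Y^n,K)\mapsto(\hat S^k,\hat U^k)$. The encoder produces $X^n$ from $(U^k,K)$ in case 1, and from $(S^k,U^k,K)$ in case 2.

**Definition 2.** A tuple $(R,R_k,D_s,D_u,\Delta_s,\Delta_u,\Delta_{su})\in\mathbb R_+^7$ is achievable if, for every $\epsilon>0$, some code satisfies
$$
\begin{gathered}
n/k\le R+\epsilon,\qquad \tfrac1k\log|\mathcal K|\le R_k+\epsilon,\\
\mathbb E d_s\le D_s+\epsilon,\qquad \mathbb E d_u\le D_u+\epsilon,\\
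\tfrac1kH(S^k|Z^n)\ge\Delta_s-\epsilon,\qquad \tfrac1kH(U^k|Z^n)\ge\Delta_u-\epsilon,\\
\tfrac1kH(S^k,U^k|Z^n)\ge\Delta_{su}-\epsilon .
\end{gathered}
$$

The achievable tuples form a closed set $\mathcal R$. In all our sources $S$ is a function of $U$, so the two encoder cases coincide.

A real number is *upper (lower) semicomputable* if it is the infimum (supremum) of a computable sequence of rationals. It is *computable* if it is both.

**Definition 3.** A *local test* $\mathcal T$ consists of finitely many generators, a finite label set and a finite list of checks. A *structure* is a nonempty finite set $V$ with a permutation for each generator and a label for each point. A *check* is a Boolean combination of statements "$wv=v$" and "$wv$ has label $\lambda$" about a point $v$, where $w$ is a product of generators and their inverses. The cost of a structure is the average number of failed checks per point. The infimum over all structures is $\operatorname{cost}(\mathcal T)$.

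An equality $wv=w'v$ is a statement of the first kind. Enumerating structures shows that $\operatorname{cost}(\mathcal T)$ is upper semicomputable. We use two known results.

**Lemma 1** ([14], [15]; see [16, Section 2.5]). Let $\xi^1,\xi^2,\xi^3\in\{\pm1\}^n$ have independent coordinate triples, each uniform on the six nonconstant triples. Suppose $f:\{\pm1\}^n\to\{\pm1\}$ satisfies $\Pr\{f(\xi^1)=f(\xi^2)=f(\xi^3)\}=\epsilon$. Then, for some sign $s$ and index $j$, we have $\Pr\{f(\xi^1)\ne s\xi^1_j\}=O(\epsilon)$, with an absolute constant.

**Lemma 2** ([12, Section 7] with [13, Theorem 1.1]). An algorithm assigns to each Turing machine $M$ a local test, with one check and no labels, whose cost is zero if and only if $M$ halts.

In the terminology of these two preprints, the subgroup test of $M$ has sofic value 1 exactly when $M$ halts. Our check is the conjunction of its challenges of positive probability.

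## III. Main Results

All results concern the following channel. A *word* is an element of $\mathbb F_2^9$. The input is eight words $x_1,\dots,x_8$, of which the first four form the *front* and the last four the *back*. For independent fair coins $\xi\in\{\pm1\}$ and $\tau\in\{1,2\}$,
$$
Y=\begin{cases}(\xi,x_1,x_2,x_3,x_4),&\xi=+1,\\(\xi,x_5,x_6,x_7,x_8),&\xi=-1,\end{cases}
\qquad Z=(\tau,x_\tau).\tag{1}
$$
Bob's capacity is 36 bits and Eve's is 9 bits. The channel is not less noisy: a uniform word sent as $x_1=x_2$, with all other words zero, gives Eve 9 bits and Bob 4.5.

We study the least semantic distortion under full semantic secrecy,
$$
D^*=\min\{D_s:\ (R,0,D_s,0,H(S),0,0)\in\mathcal R\}.\tag{2}
$$

**Theorem 1** (Exact value). From any local test $\mathcal T$ one can compute a source, rational distortion measures, an integer $R$ and positive rationals $D_0,\gamma$ such that, over channel (1),
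$$
D^*=D_0+\frac\gamma4\operatorname{cost}(\mathcal T).
$$
The observation $U$ is a string of independent fair bits, and $S$ is a function of $U$. Every $D_s>D^*$ is met by a keyless code with $n=Rk$, $d_u=0$ and $I(S^k;Z^n)=0$ exactly.

The converse therefore holds under weak secrecy, and achievability holds under perfect secrecy.

**Theorem 2** (Noncomputability). For one of the sources in Theorem 1, the number $D^*$ is upper semicomputable but not computable. Approximating it to arbitrary accuracy is Turing equivalent to the halting problem.

**Corollary 1.** For this one source and channel (1):

1. No algorithm lists exactly the rational tuples outside $\mathcal R$. In particular, the distance from a rational tuple to $\mathcal R$ is not a computable function.
2. There is no finite alphabet and finite list of computable continuous functions $F_i$ such that $r\in\mathcal R$ exactly when some distribution $q$ on that alphabet has $F_i(r,q)\le0$ for all $i$.
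3. No computable function $k_0(\epsilon)$ guarantees that every achievable tuple is met, with the slack $\epsilon$ of Definition 2, by a code with $k\le k_0(\epsilon)$.

Part 2 covers single-letter and fixed multi-letter formulas with bounded auxiliary alphabets, computable coefficients and non-strict inequalities. Markov chains are included, since each says that a conditional mutual information is at most zero.

*Proof.* A list as in part 1 would give all rationals in $[0,D^*)$, making $D^*$ computable. In part 2, $\min_q\max_iF_i(r,q)$ would be computable and positive exactly outside $\mathcal R$, which gives such a list. In part 3, a tuple would be outside $\mathcal R$ exactly when, for some rational $\epsilon$, no code with $k\le k_0(\epsilon)$ meets it. The candidate codes form finitely many compact families with computable continuous constraints, so this can again be certified. ∎

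**Proof outline for the theorems.** A source letter consists of cells, and Bob must reproduce one half of each cell. This uses all of his capacity, so the transmitter cannot add random noise. Eve's output must then be masked by the part of the observation that the semantics leave undetermined. We run Bob's decoder on several correlated channel realisations and show that each cell is attached to a single channel use. A code is thus essentially a perfect matching of the cells. The source is designed so that secure matchings describe structures of a local test and the semantic distortion measures their cost.

## IV. Linear Case

### A. System model

A *cell* is four words $(a_1,a_2,a_3,a_4)$, with front $(a_1,a_2)$ and back $(a_3,a_4)$. A *linear source* is specified by:

- an even number $p$ and a finite set $\Theta$ of states;
- subspaces $L_\theta\subseteq(\mathbb F_2^9)^p$ of dimension $9p/2$, for $\theta\in\Theta$;
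- a set $\mathcal J$ of disjoint pairs in $\{1,\dots,p\}$, called *special pairs*, and a weight $\gamma>0$.

We require that
$$
\text{for each } c,\text{ some nonzero vector supported on position } c \text{ lies in every } L_\theta.\tag{3}
$$

For $v\in(\mathbb F_2^9)^p$, let $\tilde v$ be the array of $p$ cells whose cell $c$ is $(v_c,v_c,0,0)$. Let $\theta$ be uniform on $\Theta$, and let $A$ be an independent uniform array of $p$ cells. Set
$$
U=(\theta,A),\qquad S=(\theta,\ A+\tilde L_\theta),\qquad R=p/2 .
$$
Thus $S$ gives the state and a coset, and it determines all the backs.

A reproduction $\hat u$ names one half of each cell and gives a value for it. The distortion $d_u$ is the fraction of wrong values. Zero distortion needs $18p$ bits per letter, so $R=p/2$ is the smallest feasible rate.

Let $b_c$ be the first bit of the back of cell $c$. A reproduction $\hat s$ guesses every $b_c$, and also $b_c+b_{c'}$ for every special pair. The distortion $d_s$ charges 1 for each wrong guess of the first kind and $\gamma$ for each of the second. Put $D_0=(p+\gamma|\mathcal J|)/4$.

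### B. Rate-distortion-equivocation region

A *wiring* $\mathcal M$ of $k$ letters is a perfect matching of their $kp$ cell positions. Its pairs are called *links*. Let $\operatorname{open}(\mathcal M)$ be the number of special pairs, over all letters, that are not links.

For given states, put $L=\bigoplus_{i=1}^kL_{\theta_i}$. For a set $P$ of links, let $L_P$ be the subspace of $L$ supported on the cells of $P$. Call $P$ a *witness* if
$$
\dim L_P>9|P|\tag{4}
$$
for some choice of states. Let $\operatorname{wit}_\ell(\mathcal M)$ be the largest number of pairwise disjoint witnesses with at most $\ell$ links each.

**Proposition 1** (Linear Converse). There is an absolute positive integer $C_0$ such that every linear source with $\gamma\le1/C_0$ satisfies, for every $\ell\ge1$,
$$
D^*\ge D_0+\inf_{k,\mathcal M}\frac1k\left[\frac\gamma8\operatorname{open}(\mathcal M)+\frac{\operatorname{wit}_\ell(\mathcal M)}{C_0\,\ell p\,|\Theta|^{2\ell}}\right].
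$$

The proof is in Appendix A. Define $\partial:L\to(\mathbb F_2^9)^{\mathcal M}$ by $(\partial v)_{\{c,c'\}}=v_c+v_{c'}$. Call $\mathcal M$ *secure* if $\partial$ is onto for every choice of states.

**Proposition 2** (Linear Achievability). A secure wiring of $k$ letters gives a keyless code with $n=Rk$, $d_u=0$, $I(S^k;Z^n)=0$ and
$$
\mathbb Ed_s=D_0+\frac{\gamma}{8k}\operatorname{open}(\mathcal M).
$$

The proof is in Appendix B.

### C. Exact evaluation

The next two propositions are proved in Appendices C and D.

**Proposition 3.** From a local test $\mathcal T$ one can compute $p,\Theta,(L_\theta),\mathcal J$, with $|\Theta|$ a power of two, and positive integers $\ell,C$ such that:

1. every structure with $k$ points and cost $f$ gives a secure wiring of $k$ letters with $\operatorname{open}(\mathcal M)=2kf$;
2. every wiring of $k$ letters satisfies $\operatorname{open}(\mathcal M)+C\operatorname{wit}_\ell(\mathcal M)\ge2k\operatorname{cost}(\mathcal T)$.

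**Proposition 4.** There is a local test whose cost is Turing equivalent to the halting problem.

Take the source of Proposition 3 with $\gamma=1/(CC_0\ell p|\Theta|^{2\ell})$. Proposition 1 and part 2 give $D^*\ge D_0+\gamma\operatorname{cost}(\mathcal T)/4$. Proposition 2 and part 1 give the reverse inequality. This proves Theorem 1. Applying it to the test of Proposition 4 proves Theorem 2.

## V. Conclusion

We determined the least semantic distortion under full semantic secrecy for a family of sources over one wiretap channel. For one of these sources it is noncomputable, so the region of that system has no computable finite-letter description. The source alphabet is very large. The result does not exclude exact solutions for particular families, such as binary or Gaussian sources.

## Appendix A: Proof of Proposition 1

For a binary vector $V$ whose length $|V|$ is determined by $T$, define the deficiency $\operatorname{df}(V|T)=\mathbb E|V|-H(V|T)$. We use three elementary facts.

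**(E1)** If $V_1,V_2,V_3$ are disjoint subvectors of $V$, with positions determined by $T$, then both $\operatorname{df}(V_1|T)+\operatorname{df}(V_2|T)$ and $I(V_1;V_2|V_3,T)$ are at most $\operatorname{df}(V|T)$.

**(E2)** $H(V|T)\le H(V|T,T_1)+H(V|T,T_2)+I(T_1;T_2|T)$.

**(E3)** $\mathbb E\phi(V,T)+I(V;T)\ge-\mathbb E_T\log\mathbb E_{V'}2^{-\phi(V',T)}$, where $V'$ is an independent copy of $V$.

The first two follow from the chain rule. The third is the variational inequality for relative entropy.

**Normalisation.** Suppose the tuple in (2) is achievable with distortion $D_s$. Giving Eve the key increases the leakage by at most $\epsilon k$. Concatenate many copies of a code, using public key values in proportions that approximate the law of the key. Then append idle channel uses and an $O(\epsilon)$ fraction of untransmitted letters. This gives a sequence of keyless codes with
$$
m:=kp=2n\to\infty,\quad \mathbb Ed_u\to0,\quad \mathbb Ed_s\le D_s+o(1),\quad I(S^k;Z^n)=o(m).
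$$

From now on $\theta,A,S,X$ denote whole blocks, and $\Omega=(\theta,A,X)$. Both $A$ and $X$ have $36m$ bits. For sign vectors $\xi\in\{\pm1\}^n$ and $G\in\{\pm1\}^m$, write $X_\xi$ and $A_G$ for the selected halves, with $+1$ selecting the front.

A *selector* is a uniform $\xi$ independent of $\Omega$. On input $(\xi,X_\xi)$, the decoder names halves $G(\xi)=g(\xi,X_\xi)$ and estimates them. Every selector produces the same joint law as the actual channel, so Fano's inequality gives
$$
H(A_{G(\xi)}\mid\xi,X_\xi)=o(m).\tag{5}
$$

**Step 1: Consequences of operating at capacity.** By (5), $I(A;X_\xi|\xi)\ge18m-o(m)$, and $X_\xi$ has only $18m$ bits. Hence $\operatorname{df}(X_\xi|\xi)$ and $H(X_\xi|A,\xi)$ are $o(m)$. Using both $\xi$ and $-\xi$ gives $H(X|A)=o(m)$. Also $H(A|\xi,X_\xi)\ge18m$, so
$$
\operatorname{df}(A_{-G(\xi)}\mid\xi,X_\xi,A_{G(\xi)})=o(m).\tag{6}
$$

Count the coins as bits of the outputs, and put $T=(Z^{j-1},Y_{j+1}^n)$. By (E1),
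$$
\operatorname{df}(Z_j|T)=\tfrac12\sum_{i=1}^2\operatorname{df}(X_{j,i}|T)\le\tfrac12\operatorname{df}(X_{j,1},\dots,X_{j,4}|T)\le\operatorname{df}(Y_j|T).
$$
Replacing outputs one at a time gives $\operatorname{df}(Z^n)\le\operatorname{df}(Y^n)=o(m)$. Write $Z^n=(\tau,\bar Z)$, where $\bar Z$ has $9n$ bits. Secrecy now gives
$$
H(\bar Z|S,\tau)\ge9n-o(m).\tag{7}
$$
Therefore $H(X|S)\ge9n-o(m)$. Since $H(A|S)=9n$ and $H(X|A)=o(m)$,
$$
H(A|X,S)=o(m).\tag{8}
$$

**Step 2: Almost every front is transmitted.** Let $\Xi=(\xi^1,\xi^2,\xi^3)$ be independent of $\Omega$, with each $\xi^r$ uniform and no coordinate triple constant. Let $O$ be the set of cells for which all three runs of the decoder name the back. We claim that
$$
\mathbb E|O|=o(m).\tag{9}
$$

Let $v^c$ be the vector given by (3) for cell $c$. Form $A'$ from $A$ by adding $\tilde v^c$, independently with probability $\eta\in(0,1/2)$, for each $c\in O$. A prescribed set $N$ of cells is modified with conditional probability at most $\eta^{|N|}$. Thus $\Pr\{A'=a|\Xi\}\le2^{-36m}(1+\eta)^m$, and
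$$
H(A'|\Xi)\ge36m-m\log(1+\eta).
$$

The arrays $A'$ and $A$ agree on every named half. By (5), $H(A'|X_{\xi^r},\Xi)\le18m+o(m)$, and hence
$$
H(X_{\xi^r}|A',\Xi)\le m\log(1+\eta)+o(m).
$$
The three selections cover $X$, and $(\theta,A')$ determines $S$. By (8),
$$
H(A|A',\theta,\Xi)\le3m\log(1+\eta)+o(m).
$$

On the other hand, $A$ is uniform given $(\theta,\Xi)$. With $h$ the binary entropy function,
$$
H(A|A',\theta,\Xi)\ge H(A'|A,\theta,\Xi)\ge h(\eta)\,\mathbb E|O|.
$$
So $\limsup\mathbb E|O|/m\le3\log(1+\eta)/h(\eta)$. Letting $\eta\to0$ proves (9).

**Step 3: Each cell follows one coin.** Put
$$
\delta=\mathbb E\,\#\{c:G_c(\xi)=G_c(-\xi)\}.
$$
We write $a\lesssim\delta$ if $a$ is at most an absolute constant times $\delta$, plus $o(m)$.

Let $F$ be the set of cells whose front is named. Applying (9) to $(\xi,-\xi,-\xi)$ gives
$$
\mathbb E|F|=(m+\delta)/2-o(m).\tag{10}
$$

Now take the triple of Lemma 1. The expected number of cells with three backs is $o(m)$, for this triple and for its negative. A cell with three fronts either has three backs under the negative triple, or has $G_c(\xi^r)=G_c(-\xi^r)$ for some $r$. The expected number of cells with three equal answers is therefore at most $3\delta+o(m)$.

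Apply Lemma 1 to $\xi\mapsto g_c(\xi,x_\xi)$ for every $c$ and $x$. We obtain signs $s_c(x)$ and indices $j_c(x)$. With $\psi_x(\xi)_c=s_c(x)\xi_{j_c(x)}$ and Hamming distance $d_H$,
$$
\mathbb E\,d_H(G(\xi),\psi_X(\xi))\lesssim\delta.\tag{11}
$$

**Step 4: Each channel use carries two cells.** Put $\mu_j=\#\{c:j_c(X)=j\}$ and $N=\mathbb E\sum_j(\mu_j-2)^+$. Given $X$, form a set $J$ containing every $j$ with $\mu_j>2$, and each other $j$ independently with probability $1/2$. Since $\sum_j(\mu_j-2)=0$,
$$
\mathbb E\sum_{j\in J}(\mu_j-2)=N/2,\qquad I(A;J)\le n-H(J|A,X)\le N.
$$

Take a selector $\xi$ independent of $(\Omega,J)$, and let $\xi'$ be $\xi$ flipped on $J$. Then $\xi'$ is also a selector. Put $H_0=H(A|\xi,J,X_\xi,X_{\xi'})$. Counting observed bits gives
$$
H_0\ge36m-N-36(n+\mathbb E|J|).
$$
The two runs leave a half unnamed only where their choices agree. By (5) and (11),
$$
H_0-18\,\mathbb E\Big[m-\sum_{j\in J}\mu_j\Big]\lesssim\delta .
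$$
These inequalities give $8N\lesssim\delta$. Reassign the excess cells so that every $\mu_j=2$. Then (11) still holds, and each $\psi_x$ is a wiring with signs.

**Step 5: The wiring can be made nearly independent of the source.** Running the decoder with $\xi$ and $-\xi$ gives $H(A|X)\le18\delta+o(m)$. Since $H(X|\theta)\ge I(A;X|\theta)$, we obtain
$$
\operatorname{df}(X|\theta)\lesssim\delta,\qquad I(X_\xi;X_{-\xi}|\xi)\lesssim\delta.\tag{12}
$$

Construct $X'$ in two stages. Draw $X'_\xi$ from the conditional law of $X_\xi$ given $(\xi,X_{-\xi})$. Then draw $X'_{-\xi}$ from the conditional law of $X_{-\xi}$ given $\xi$ and $X_\xi=X'_\xi$. Both $X'$ and the hybrid $(X'_\xi,X_{-\xi})$ have the law of $X$ and are independent of $\xi$.

Given $\xi$, we have the Markov chain $\Omega\to X_{-\xi}\to X'_\xi\to X'$. Thus $I(\Omega,\xi;X')\lesssim\delta$ by (12). In particular,
$$
I(\Omega;X')\lesssim\delta,\qquad I(\xi;X,X')=I(\xi;X'|X)\lesssim\delta.\tag{13}
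$$
Each of $g(\xi,X_\xi)$ and $g(\xi,X'_\xi)$ has expected distance $\delta$ from $-g(-\xi,X_{-\xi})$. By (11),
$$
\mathbb E\,d_H(\psi_X(\xi),\psi_{X'}(\xi))\lesssim\delta.\tag{14}
$$

Let $d(x,x')$ count the cells whose pair $(s_c,j_c)$ differs between $x$ and $x'$. Each such cell involves at most two coins, and each coin is involved in at most four cells. We can therefore choose at least $d(x,x')/7$ of them with disjoint sets of coins. Under a uniform sign vector, these cells give independent disagreements, each with probability at least $1/2$. Hence
$$
\mathbb E_\xi\,2^{-d_H(\psi_x(\xi),\psi_{x'}(\xi))}\le(3/4)^{d(x,x')/7}.
$$
By (E3), (13) and (14), $\mathbb E\,d(X,X')\lesssim\delta$.

Put $\psi=\psi_{X'}$, and let $\mathcal M$ be its wiring. The selector used to construct $\psi$ is auxiliary and independent of the actual channel coins. For every uniform $\zeta$ independent of $(\Omega,\psi)$,
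$$
I(\Omega;\psi)\lesssim\delta,\qquad \mathbb E\,d_H(G(\zeta),\psi(\zeta))\lesssim\delta.\tag{15}
$$

**Step 6: A set of channel uses depends only on its own cells.** Put $\Gamma=(\psi,\theta)$. By (12) and (15), both $\operatorname{df}(A|\Gamma)$ and $\operatorname{df}(X|\Gamma)$ are $\lesssim\delta$. Given $\psi$, the decoder knows where $G(\zeta)$ differs from $\psi(\zeta)$, and each such cell costs at most 18 bits. Therefore
$$
H(A_{\psi(\zeta)}|X_\zeta,\zeta,\Gamma)\lesssim\delta.\tag{16}
$$

Let $Q$ be any set of channel uses determined by $\Gamma$. Write $X^Q$ for their inputs and $A^Q$ for the cells that $\psi$ attaches to them. Let $\zeta'$ equal $\zeta$ on $Q$ and $-\zeta$ elsewhere. Inequality (16) holds for both $\zeta$ and $\zeta'$, and both select the same part $V$ of $A^Q$.

Apply (E2) with $T=(X^Q,\zeta,\Gamma)$, taking $T_1,T_2$ to be the halves of $X$ outside $Q$ selected by $\zeta$ and $-\zeta$. By (E1), $I(T_1;T_2|T)\lesssim\delta$, so $H(V|T)\lesssim\delta$. Repeating this with $-\zeta$ gives $H(A^Q|X^Q,\Gamma)\lesssim\delta$. Since $A^Q$ and $X^Q$ have equal lengths,
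$$
H(X^Q|A^Q,\Gamma)\le H(A^Q|X^Q,\Gamma)+\operatorname{df}(A|\Gamma)\lesssim\delta.\tag{17}
$$

**Step 7: There are few witnesses.** Identify links with channel uses. Let $P$ be a set of links determined by $\Gamma$, with complement $Q$. By (7), (15) and (E1),
$$
9\,\mathbb E|Q|-H(\bar Z^Q|S,\psi,\tau)\lesssim\delta.
$$
Given $(S,\psi)$, the array $A^Q$ lies in a coset of dimension $9n-\dim L_P$. Therefore
$$
H(\bar Z^Q|S,\psi,\tau)\le\mathbb E[9n-\dim L_P]+H(X^Q|A^Q,\Gamma).
$$
Together with (17), this gives
$$
\mathbb E[\dim L_P-9|P|]\lesssim\delta.\tag{18}
$$

For each wiring, fix a largest disjoint family of witnesses of size at most $\ell$. Each member touches at most $2\ell$ letters, and each letter is touched by at most $p$ members. Choose at least $\operatorname{wit}_\ell/(2\ell p)$ members that touch disjoint sets of letters.

Let $\phi$ count the chosen members that satisfy (4) for the actual states, and let $P$ be their union. Their supports are disjoint, so $\dim L_P-9|P|\ge\phi$. Thus $\mathbb E\phi\lesssim\delta$ by (18). For states independent of $\psi$, the chosen members satisfy (4) independently, each with probability at least $|\Theta|^{-2\ell}$. By (E3),
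$$
\frac{\mathbb E\operatorname{wit}_\ell(\mathcal M)}{4\ell p|\Theta|^{2\ell}}\le\mathbb E\phi+I(\theta;\psi)\lesssim\delta.\tag{19}
$$

**Step 8: Distortion for the semantics.** Condition as in (6). The bits $b_c$ with $c\in F$ are linearly independent affine functions of the unnamed halves. So are the sums $b_c+b_{c'}$ over special pairs that meet $F$. In each family, the deficiencies have expected sum $o(m)$.

By Pinsker's inequality, a bit with deficiency $d$ is guessed wrongly with probability at least $1/2-\sqrt d$. The Cauchy–Schwarz inequality then gives
$$
k\,\mathbb Ed_s\ge\tfrac12\mathbb E|F|+\tfrac\gamma2\,\mathbb E\,\#\{\text{special pairs meeting }F\}-o(m).
$$
Under $\psi(\zeta)$, a pair has at least one front selected with probability at least $1/2$ if it is a link, and $3/4$ otherwise. By (10) and (15), for an absolute constant $C_1$,
$$
k\,\mathbb Ed_s\ge kD_0+\tfrac\gamma8\,\mathbb E\operatorname{open}(\mathcal M)+\left(\tfrac14-C_1\gamma\right)\delta-o(m).
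$$
For $\gamma\le1/(8C_1)$, the coefficient of $\delta$ is at least $1/8$. Substitute (19), bound the expectation below by the infimum over wirings, and let $k\to\infty$. ∎

## Appendix B: Proof of Proposition 2

For a link with cells $a$ and $a'$, send
$$
x=(a_1+a'_1,\ a_2+a'_2,\ a'_1,\ a'_2,\ a_3,\ a_4,\ a'_3,\ a'_4).
$$
Bob recovers both fronts or both backs, so $d_u=0$. He guesses each $b_c$ wrongly with probability $1/4$. He guesses the sum for a special pair wrongly with probability $1/4$ if the pair is a link, and $3/8$ otherwise. This gives the stated distortion.

Given $S^k$ and Eve's coins, her words equal a constant plus $\partial v$, with $v$ uniform on $L$. Since $\partial$ is onto, they are uniform. Hence $Z^n$ is independent of $S^k$. ∎

## Appendix C: Proof of Proposition 3

**A monotone form of the test.** Let $\mathcal T$ have checks $\Phi_1,\dots,\Phi_e$. Write them with AND and OR in terms of label statements, equalities $wv=v$ and inequalities $wv\ne v$. Make three changes.

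1. For each inequality, add a three-valued label component, and require instead that it differ at $v$ and $wv$. This implies the inequality. Conversely, the nontrivial cycles of any permutation can be properly coloured with three values.
2. Work on sets of *sites* $\{1,\dots,k\}\times\{0,1\}$, and call the second coordinate the *colour*. Encode labels by bit strings, with every string denoting some label. For each bit $i$, add a generator $y_i$, and read that bit at $v$ as the sum of the colours of $v$ and $y_iv$.
3. Add generators $z_1,\dots,z_e$. Let $\Psi$ state that, for every $i$, either the modified $\Phi_i$ holds at $v$ or the colours of $v$ and $z_iv$ differ.

Given a structure of $\mathcal T$ with $k$ points and cost $f$, take one copy of it in each colour. Let $y_i$ exchange the two copies of a point when its bit $i$ is 1. Let $z_i$ exchange them when $\Phi_i$ fails there. Then
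$$
\Psi\text{ holds everywhere},\qquad\#\{(v,i):z_iv\ne v\}=2kf.\tag{20}
$$
Conversely, any permutations of the $2k$ sites define a structure of $\mathcal T$. In it, $\Phi_i$ holds wherever $\Psi$ holds and $z_iv=v$. Thus
$$
\#\{(v,i):z_iv\ne v\}+e\,\#\{v:\Psi\text{ fails}\}\ge2k\operatorname{cost}(\mathcal T).\tag{21}
$$

Choose generators or inverses $\omega_1,\dots,\omega_\ell$, with $\ell\ge2$, that go out and back along each product occurring in $\Psi$. The *walk* from $v$ is $v_0=v$, $v_u=\omega_uv_{u-1}$. The truth of $\Psi$ depends only on the colours along the walk and on the set $\{u:v_u=v_0\}$. It is increasing in this set.

Give each site a binary *mark*, and call its colour and mark its *view*. A sequence of views $\lambda_0\cdots\lambda_\ell$ is *accepted* if $\Psi$ holds when "$v_u=v_0$" is replaced by "the marks at times $u$ and $0$ agree". If $\Psi$ holds at $v$, its walk is accepted under every marking. If $\Psi$ fails at $v$, its walk is rejected when $v$ alone has mark 1.

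**The source.** A letter consists of one site of each colour. For each generator $g$, a site has two lines of $n_g$ cells, its *plug* and its *socket*. The numbers $n_g$ are distinct, odd and large enough for the following reservations.

For each sequence $h$ of $u$ views, $1\le u\le\ell$, reserve a separate even position in the lines of the generator underlying $\omega_u$. Reserve one more even position, called *exit*, in the lines of any one generator.

The nine coordinates belonging to a cell are a plug bit, a socket bit, a left triple, a right triple and a data bit. At a reserved position $h$, let $\mathrm{out}_h$ and $\mathrm{in}_h$ be the data unit vectors in the plug and the socket, respectively. Exchange these two names if the corresponding step $\omega_u$ is an inverse.

The state of a letter consists of the two marks and one coin for every pair of neighbouring plug cells. At a site with view $\lambda$, the space $L_\theta$ has the following basis vectors. A triple stands for three vectors, taken coordinatewise.

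- **Private vectors.** Take the plug bit of each plug cell and the socket bit of each socket cell.
- **Alignment vectors.** For neighbouring socket positions $j,j+1$, take $\mathrm{right}_j+\mathrm{left}_{j+1}$. For neighbouring plug positions, take $\mathrm{right}_j$ or $\mathrm{left}_{j+1}$, according to the coin. In each plug also take $\mathrm{left}_1$ and $\mathrm{right}_{n_g}$.
- **Unreserved data vectors.** At position $n_g$, take the data bit of the socket. At every other unreserved position, take that of the plug.
- **Walk vectors.** Take $\mathrm{out}_\lambda$, and take $\mathrm{in}_h+\mathrm{out}_{h\lambda}$ for $1\le|h|<\ell$. For $|h|=\ell$, take $\mathrm{in}_h+\mathrm{out}_{\rm exit}$ if $h\lambda$ is accepted, and $\mathrm{in}_h$ otherwise.

These vectors are independent, since each has a coordinate used by no other. Per site there are $2\sum_gn_g$ private vectors, $6\sum_gn_g$ alignment vectors and $\sum_gn_g$ data vectors. As $p=4\sum_gn_g$, we have $\dim L_\theta=9p/2$. The private vectors give (3).

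For each site and each $i$, the first cells of its $z_i$-plug and its $z_i$-socket form a special pair.

**Proof of part 1.** Take the permutations in (20). Link the $g$-plug of $v$ to the $g$-socket of $gv$, position by position. Then $\operatorname{open}(\mathcal M)=2kf$.

The map $\partial$ is onto on the plug bits, the socket bits and the end triples. For each interior pair $(\mathrm{right}_j,\mathrm{left}_{j+1})$, the socket supplies $(1,1)$ and the plug supplies $(1,0)$ or $(0,1)$. So $\partial$ is onto there too.

On the data bits of links other than exits, the unreserved vectors and the vectors containing some $\mathrm{in}_h$ form a triangular system with unit diagonal. It remains to obtain each exit unit vector. Sum the $\ell+1$ walk vectors that follow the walk from $v$ and its views. Consecutive terms cancel under $\partial$. Since the walk is accepted, what remains is the exit link leaving $v_\ell$. The map $v\mapsto v_\ell$ is a permutation, so every exit is obtained. The wiring is secure.

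**Proof of part 2.** Let $\mathcal B$ be the union of a largest disjoint family of witnesses of size at most $\ell$, and put $b=|\mathcal B|\le\ell\operatorname{wit}_\ell(\mathcal M)$. Every witness of size at most $\ell$ meets $\mathcal B$. With suitable coins, each of the following is a witness.

**(a)** A link between two plug cells. It supports two private vectors and at least three triples, and $11>9$.

**(b)** Two plug–socket links whose socket cells are neighbours and whose plug cells are not. They support four private vectors, one socket triple and four plug triples, and $19>18$.

**(c)** A link from the first cell of a plug to the last cell of a socket. It supports two private vectors, two triples and two data vectors, and $10>9$.

By (a), there are at most $b$ plug–plug links. There are equally many socket–socket links. Call a socket *clean* if all its cells are linked to plug cells by links outside $\mathcal B$. At most $3b$ sockets are not clean. By (b), a clean socket is linked to an interval of one plug, in increasing or decreasing order.

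All but at most $2b+3pb\le4pb$ plugs are entirely linked to clean sockets. The numbers of plugs and sockets are equal, so all but at most $8pb$ plugs are entirely linked to exactly one clean socket. That socket has the same length, and hence the same generator. By (c), the order is increasing. Call these connections *proper*.

Extend the proper connections of each generator to a permutation of the sites. At most $8p\ell b$ walks use an improper connection.

Suppose a walk uses only proper connections and $\Psi$ fails at its start. Choose marks for which its views $\lambda_0\cdots\lambda_\ell$ are rejected. Let $P$ consist, for each step $u$, of the link at position $\lambda_0\cdots\lambda_{u-1}$ of the connection traversed. Set every coin in favour of the even position. Then $P$ supports $2\ell$ private vectors, $6\ell$ alignment vectors and $\ell+1$ walk vectors. It is a witness of size $\ell$ disjoint from $\mathcal B$, which is impossible.

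Thus $\Psi$ fails at no more than $8p\ell b$ sites. Also, a proper $z_i$-connection with $z_iv\ne v$ leaves its special pair open. By (21),
$$
2k\operatorname{cost}(\mathcal T)\le\operatorname{open}(\mathcal M)+8pb(1+e\ell).
$$
Take $C=8p\ell(1+e\ell)$. ∎

## Appendix D: Proof of Proposition 4

**Three generators suffice in Lemma 2.** Let the check $\Phi$ use generators $s_0,\dots,s_{r-1}$. With new generators $g_1,g_2,g_3$, put $s'_i=g_1^{-i}g_2g_1^i$, and call $x$ *active* if $g_3x=x$. The new check requires some $g_1^ix$, $0\le i<r$, to be active. If $x$ is active, it also requires $\Phi$ to hold for the $s'_i$, with every intermediate point of every product active.

A structure on $V$ gives one on $V\times\mathbb Z_r\times\{0,1\}$. Let $g_1$ increment the second coordinate. Let $g_2$ apply $s_i$ to the first coordinate when the second is $i$. Let $g_3$ flip the third coordinate unless the second is zero. The cost does not increase.

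Conversely, in a new structure of cost $f<1$, a fraction at least $(1-f)/r$ of the points is active. Restrict each $s'_i$ to a partial injection of the active set, and extend it to a permutation. This gives a structure for $\Phi$ of cost at most $rf/(1-f)$. Thus one test has cost zero exactly when the other does.

**Programs.** A *program* is a string over the symbols $g_i^{\pm1}$, $=$, $\ne$ and $\vee$. It is run from a point $x$ of a finite set on which $g_1,g_2,g_3$ act. A generator symbol moves the current point. The symbols $=$ and $\ne$ demand that the current point be equal to $x$, or different from it. The program accepts if, in at least one of the blocks separated by $\vee$, all demands are met.

Every check without labels on three generators is a program. Put it in disjunctive normal form, and for each statement walk out along its product, make the demand, and walk back.

Fix a one-tape Turing machine that starts at the left end of a blank one-way tape and runs forever. Choose it to *display* every program at some time: the tape holds exactly that program, and the head is on the first square in a special state.

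Let $\Pi_t$ be the first $t+2$ symbols of its configuration at time $t\ge0$. The state is written in the scanned square, and the first and last symbols carry distinct tags. Each symbol of $\Pi_{t+1}$ except the last is a fixed function of the symbols of $\Pi_t$ within distance one. The last is a tagged blank.

Reading $\Pi_t$ from $x$ gives a walk $x_1=x,\dots,x_{t+2}$, in which symbols other than generators act as the identity. One finite automaton reads the symbols together with the truth values of $x_u=x$. It rejects exactly when $\Pi_t$ displays a program that does not accept $x$.

Let $\beta_t$ be the infimum of $|B|/|V|$ over finite actions on sets $V$ and subsets $B$ that meet the walk of every rejected point. The numbers $\beta_t\in[0,1]$ are upper semicomputable, uniformly in $t$. One may take $B$ to be the set of rejected points, and any point lies on at most $t+2$ walks. Hence, if $\Pi_t$ displays the check of a machine $M$,
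$$
\beta_t=0\iff M\text{ halts}.\tag{22}
$$

**The test.** The generators are $\nu,\pi,g_1,g_2,g_3$, and $\rho_i,\sigma_i$ for $1\le i\le4$. A label is either *idle*, or consists of a configuration symbol, an index in $\{1,2,3,4\}$, a waiver bit and an automaton state.

A *$t$-row* is a sequence $v,\nu v,\dots,\nu^{t+1}v$ that spells $\Pi_t$. The end tags make distinct rows disjoint. There are three checks, and idle points automatically pass the last two.

*Seed.* For some $i$, the points $\sigma_iv,\nu\sigma_iv$ spell $\Pi_0$.

*Successor.* Let $i$ be the index of $v$. The symbol of $\rho_iv$ is the one prescribed by the machine's rule from the symbols at and next to $v$, ignoring neighbours beyond an end tag. If $v$ is not tagged last, then $\nu v$ has index $i$ and $\rho_i\nu v=\nu\rho_iv$. If it is tagged last, then $\nu\rho_iv$ carries the blank tagged last.

*Run.* Let $g_v$ be the move denoted by the symbol of $v$. The *updated state* at $v$ is an absorbing accepting state if $\pi v$ has waiver 1. Otherwise it is obtained from the state of $v$ by reading the symbol of $v$ and the truth value of $\pi v=v$. The check requires all of the following.

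- For every $g\in\{g_i^{\pm1}\}$, the point $gv$ has the same symbol as $v$. Unless $v$ is last, $g\nu v=\nu gv$.
- If $v$ is first, then $\pi v=v$, its waiver is 0 and its state is initial.
- If $v$ is not last, then $\pi\nu v=\nu g_v\pi v$, and $\nu v$ has the same waiver and carries the updated state.
- If $v$ is last, the updated state is accepting.

We show that this test has
$$
\operatorname{cost}(\mathcal T)=\sum_{t\ge0}4^{-(t+1)}\beta_t.\tag{23}
$$

**Lower bound.** Consider a structure with $N$ points and $N_t$ rows of level $t$. Let $B_t$ be the set of $t$-rows containing a failure of Run. Each $g_i^{\pm1}$ maps a $t$-row outside $B_t$ pointwise onto a $t$-row. For each $g_i$, the pointwise maps between $t$-rows form a partial injection, which we extend to a permutation.

Suppose the walk of a row $x$ avoids $B_t$. By induction on $u$, $\pi$ maps point $u$ of $x$ to point $u$ of $x_u$. All these rows have waiver 0 throughout, so the automaton accepts $x$. Therefore $|B_t|\ge\beta_tN_t$.

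Let $e_{-1}$ count the failures of Seed, and let $e_t$ count the $t$-rows containing a failure of Successor. At most four points lead to the same 0-row, and at most four rows have the same successor. Hence $4N_0\ge N-e_{-1}$ and $4N_{t+1}\ge N_t-e_t$, so
$$
N_t\ge4^{-(t+1)}N-\sum_{s=-1}^{t-1}4^{s-t}e_s .
$$
The total number of failures is at least $\sum_se_s+\sum_t\beta_tN_t$. Since $\beta_t\le1$ and $\sum_{t>s}4^{s-t}=1/3$, this is at least $N$ times the right side of (23).

**Upper bound.** Fix $t_0$, and choose a nearly optimal action and set $B$ for each $t\le t_0$. For a suitably divisible $N$, create $4^{-(t+1)}N$ rows of level $t$, arranged as disjoint copies of the chosen action. They use at most
$$
N\sum_{t\ge0}(t+2)4^{-(t+1)}=7N/9
$$
points. Label the remaining points idle.

Let $\nu$ cycle each row, and let the $g_i$ act on rows pointwise. Let $\pi$ send point $u$ of $x$ to point $u$ of $x_u$. Give waiver 1 to the rows in the copies of $B$, and fill in the automaton states. Run then fails only at the first point of each waived row.

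For $t<t_0$, divide the $t$-rows into four equal classes. Give class $i$ the index $i$, and let $\rho_i$ send its rows to distinct $(t+1)$-rows, position by position. Likewise, let $\sigma_i$ send the $i$th quarter of all points to the first points of the 0-rows. Extend all partial injections to permutations.

Seed never fails, and Successor fails only on level $t_0$. This adds at most $(t_0+2)4^{-(t_0+1)}$ to the cost. Letting $t_0\to\infty$ proves (23).

**Equivalence to halting.** The cost is upper semicomputable, so an oracle for the halting problem computes it.

Conversely, suppose we can approximate the cost to any accuracy. Given $M$, run the fixed machine until it displays the check of $M$, at some time $t$. By (23),
$$
4^{-(t+1)}\beta_t=\operatorname{cost}(\mathcal T)-\sum_{s\ne t}4^{-(s+1)}\beta_s .
$$
The last sum is upper semicomputable, so we obtain lower bounds converging to $\beta_t$. Compute them while also running $M$. By (22), either $M$ halts or one of these bounds becomes positive, and not both. This decides whether $M$ halts. ∎
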